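# No Faster Test Matches the Power of Incomplete $U$-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample and independence tests based on incomplete $U$-statistics examine $L$ pairs of observations, and gain power as $L$ grows. We prove that, in high dimension, no test of any form improves polynomially on this trade-off across all alternatives, under standard complexity assumptions. Our first result assumes only the Orthogonal Vectors Hypothesis, a worst-case conjecture. It shows that every valid test running in time $N^{2-\varepsilon}$ on $\mathcal O(N)$ observations has almost trivial power against some alternatives, in polylogarithmic dimension, which the quadratic-time Gaussian kernel tests detect with high probability. Our second result also assumes the hardness of Learning With Errors, and covers every design size. It shows that every valid test running in time $L^{1-\varepsilon}$, even with an unlimited supply of data, has almost trivial power against some alternatives for which $L$ pairs suffice. The competing test may read the coordinates of the data, and need not evaluate or approximate any kernel.

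## 1 Introduction

The Maximum Mean Discrepancy (MMD; Gretton et al., 2012) and the Hilbert Schmidt Independence Criterion (HSIC; Gretton et al., 2008) are standard tools for the **two-sample** and **independence** problems. Their usual estimators take time quadratic in the sample size $N$. A simple remedy is to average over only $L$ pairs of observations. Schrab et al. (2022) quantify the power of the resulting tests as a function of $L$. They leave open whether a sub-quadratic test can do as well as the quadratic-time one, and whether their trade-off is tight beyond incomplete $U$-statistics. We study these questions in growing dimension, comparing tests by the sets of alternatives that they detect.

**Related work: efficient kernel tests.** The linear-time MMD test (Gretton et al., 2012) and block tests (Zaremba et al., 2013) use particular incomplete $U$-statistics. Kernel thinning (Domingo-Enrich et al., 2023), random Fourier features (Choi and Kim, 2024) and Nyström approximation (Chatalic et al., 2025) attain minimax separation rates in sub-quadratic time under tail, smoothness or spectral conditions. Choi et al. (2026) attain the minimax rate over Sobolev balls in near-linear time in fixed dimension, and remain sub-quadratic for $d=o(\log N/\log\log N)$. These results might suggest that quadratic time is never needed.

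**Related work: computational lower bounds.** Evaluating Gaussian kernel sums accurately requires nearly quadratic time under the Strong Exponential Time Hypothesis (Backurs et al., 2017; Alman et al., 2020), as does finding a closest pair (Karthik and Manurangsi, 2020). Such results do not limit the power of tests. A test need not compute a given statistic, and it is only obliged to accept when the null holds exactly. Computational limits on power usually rest on average-case assumptions (Berthet and Rigollet, 2013; Bruna et al., 2021), and separate polynomial from superpolynomial time. To our knowledge, no quadratic lower bound was known for tests which are only required to be valid and to share the power of a kernel test.

**Contributions and outline.** Section 2 defines the tests. In Section 3, we construct alternatives which incomplete $U$-statistics detect through a few close pairs, using the codes of Karthik and Manurangsi (2020). In Section 4, we prove from a worst-case assumption alone that the power of the complete tests requires quadratic time. In Section 5, we prove that the exponent of the trade-off is optimal for every design size, however much data the competitor receives. The assumptions are stated in Appendix A, the scope of the results is discussed in Appendix B, and the proofs are in Appendix C.

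## 2 Background

We use the Gaussian kernel $k(x,y)=\exp(-\|x-y\|_2^2)$. Other bandwidths correspond to rescaling the data. Let
$$h(x_1,x_2;x_1',x_2')=k(x_1,x_2)-k(x_1,x_2')-k(x_1',x_2)+k(x_1',x_2').$$
Following Schrab et al. (2022), we group the data into i.i.d. *units* of two observations.

**Two-sample testing.** Unit $i$ consists of independent $X_i\sim p$ and $X_i'\sim q$, and the null is $p=q$. We set $h_{ij}=h(X_i,X_j;X_i',X_j')$.

**Independence testing.** Unit $i$ consists of two independent draws $(X_i,Y_i)$ and $(X_i',Y_i')$ from a joint density, which factorizes under the null. We set
$$h_{ij}=\tfrac14\,h(X_i,X_j;X_i',X_j')\,h(Y_i,Y_j;Y_i',Y_j').$$

**Designs.** A design $\mathcal D$ is a set of pairs $(i,j)$ with $i<j$. It is *balanced* if each index belongs to at most $3\sqrt{|\mathcal D|}$ pairs. The complete design, block designs, disjoint pairs, and the sub-diagonal designs of Schrab et al. (2022) are all balanced.

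**Quantile estimation.** The statistic and its wild bootstrap version are
$$\overline U=\frac1{|\mathcal D|}\sum_{(i,j)\in\mathcal D}h_{ij},\qquad \overline U^\epsilon=\frac1{|\mathcal D|}\sum_{(i,j)\in\mathcal D}\epsilon_i\epsilon_jh_{ij},$$
with i.i.d. Rademacher signs $\epsilon_i$. The kernel test *succeeds* if $\overline U$ strictly exceeds all of $B$ independently bootstrapped statistics. It then rejects at every level of at least $1/(B+1)$. So does any aggregated test which runs this bandwidth at such a level. The cost is $\mathcal O(|\mathcal D|(d+B))$ operations.

**Detected alternatives.** Fix $B\in\mathbb N$ and $\beta\in(0,1)$ throughout, and let $\iota=2^{-\lceil10\log_2L\rceil}$. The *labelled mixture* of $(p,q)$ is the following joint law. Draw a fair bit $b$, draw $X$ from $p$ if $b=0$ and from $q$ otherwise, and draw $Y$ uniformly from $[b,b+\iota]$. Then $X$ and $Y$ are independent exactly when $p=q$.

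Let $\mathcal P(L,d)$ be the set of pairs of densities $(p,q)$ on $[-L,L]^{d'}$, $d'\le d$, with the following property. For every balanced design with $L\le|\mathcal D|\le2L$, the MMD test on $(p,q)$ and the HSIC test on its labelled mixture each succeed with probability at least $1-\beta$. The power of an independence test against $(p,q)$ always refers to the labelled mixture.

**Competing tests.** A competing test is any randomized algorithm on a word RAM with $\mathcal O(\log L)$-bit words. It receives $L$ and the dimension $d$, requests observations one at a time, and may read any of their binary digits. It has level $\alpha$ if it rejects with probability at most $\alpha$ under every null distribution with a density. It is *$\varepsilon$-fast* if its worst-case running time is $\mathcal O(L^{1-\varepsilon}d^a)$ for some constant $a$.

## 3 Alternatives detected by incomplete $U$-statistics

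We build distributions from discrete *items*. An item has a *side* in $\{0,1\}$, a *payload* $v\in\mathbb Z^{d_0}$, and a *tag*, which is a polynomial over a prime field $\mathbb F_P$. Tags on side 0 have degree less than $K$, and tags on side 1 are monic of degree $K$.

Two tags on opposite sides *match* if they agree at $K$ points of $\mathbb F_P$. Two items are *linked* if their tags match and their payloads are orthogonal. The following lemma makes linked items the closest pairs.

**Lemma 1.** *Fix $\delta\in(0,1)$. For all large $L$, there exist $K$ and a prime $P\le2(\ln L)^{3/\delta}$ with the following properties.*

*(i) Each side has at least $L^2$ tags. Any fixed tag matches a uniform tag of the other side with the same probability $\theta$, where $L^{-\delta}\le\theta=o(1)$.*

*(ii) Suppose that all payloads satisfy $\|v\|_2^4\le H\le L$ for an integer $H$, and that $d:=d_0^2+P^2+2\le L$. There exist $k_0>0$ and a map from items to dyadic cubes of side $\iota$ in $[-L,L]^d$, computable in time $d(\ln L)^{\mathcal O(1)}$, such that points $x,x'$ in the cubes of two items with different tags satisfy*
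$$k_0/2\le k(x,x')\le2k_0\ \text{ if the items are linked},\qquad k(x,x')\le2k_0L^{-2}\ \text{ otherwise}.$$

The proof is in Appendix C.1. The tags are the Reed–Solomon construction of Karthik and Manurangsi (2020), and the payloads are embedded as in Williams (2018).

We identify a law on items with the density obtained by drawing an item and then a uniform point of its cube. The next lemma, proved in Appendix C.2, gives power when links occur mainly within $p$.

**Lemma 2.** *There exists $\zeta\in(0,1)$, depending only on $B$ and $\beta$, such that the following holds for large $L$. Let $p,q$ be laws on items as in Lemma 1, and suppose that:*

*(a) two independent items, each drawn from $p$ or $q$, have equal tags with probability at most $\zeta/L$;*

*(b) an item from $q$ is linked to an independent item from $p$ or $q$ with probability at most $\zeta/L$;*

*(c) for some set $S$ with $p(S)>0$, two independent items from $p$ both lie in $S$ and are linked with probability $\varrho\ge p(S)/(\zeta\sqrt L)$.*

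*Then $(p,q)\in\mathcal P(L,d)$.*

## 4 Quadratic time is necessary for the power of the complete tests

The complete design has $L\asymp N^2$ pairs. We first consider competitors whose sample size is within a constant factor of $N$.

**Theorem 1.** *Suppose that Assumption A.1 holds. Fix $\alpha,\varepsilon,\eta\in(0,1)$ and $C_0\in\mathbb N$. There exists $c>0$ with the following property. Consider any $\varepsilon$-fast two-sample or independence test of level $\alpha$ which uses at most $C_0\sqrt L$ observations per sample. For infinitely many $L$, its power is less than $\alpha+\eta$ against some element of $\mathcal P(L,(\ln L)^c)$.*

For example, at level $5\%$, every test running in time $N^{1.99}$ has power below $6\%$ against some alternatives for which the quadratic-time test has power at least $99\%$.

The proof, in Appendix C.3, turns a powerful test into an algorithm for finding an orthogonal pair among given vectors. Under the alternative, $p$ puts extra mass on the two vectors of that pair. The reduction cannot sample from this alternative, since it does not know the pair. Instead, it only ever runs the test on null data. Power forces the output of the test to depend noticeably on the observations at those two vectors, even under the null. We locate this dependence by resampling, adapting the search for large Fourier coefficients of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

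## 5 Optimality of the trade-off for every design size

The preceding argument needs the likelihood ratio between the alternative and the null to be moderate. This fails when the competitor has far more than $\sqrt L$ observations, which is the regime of incomplete designs. We therefore use alternatives which can be sampled without knowing the orthogonal pair, and which look like the null when no such pair exists.

**Lemma 3.** *Let $x_1,\dots,x_{2n}\in\{0,1\}^\ell$ be nonzero, let $r\ge\ell$ be large, and let $Q$ be as in Assumption A.2. There is a randomized set-up which takes time $nr^{\mathcal O(1)}$ and aborts with probability at most $2n2^{-r}$. Otherwise, it outputs keys $\kappa_1,\dots,\kappa_{2n}\in\mathbb Z^{m'}$ and a sampler $\mathrm{Enc}(j,b)$, for $j\le2n$ and $b\in\{0,1\}$, with values in $\{0,\dots,Q-1\}^{m'}$. For some set $\mathcal J\subset\mathbb Z$ depending only on $r$ and $\ell$, the following hold.*

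*(i) If $\langle x_j,x_{j'}\rangle=0$ and $c$ is an output of $\mathrm{Enc}(j,b)$, then $\langle c,\kappa_{j'}\rangle\in\mathcal J$ if and only if $b=0$.*

*(ii) Suppose that no two vectors are orthogonal, and fix the arguments of $T$ independent calls to $\mathrm{Enc}$. Suppose that a circuit of size $s$, given all the keys, distinguishes the outputs from independent uniform vectors with advantage $\gamma$. Then a circuit of size $s+(nTr)^{\mathcal O(1)}$ solves the problem in Assumption A.2 with advantage at least $\gamma/T-nr^{\mathcal O(1)}2^{-r}$.*

*The length $m'$, the entries of the keys, the elements of $\mathcal J$, and the times needed to list $\mathcal J$ and to run $\mathrm{Enc}$ are all bounded in magnitude by $r^{\mathcal O(1)}$.*

The construction is not new. It is a version of the inner product encryption of Agrawal et al. (2011), which builds on Agrawal et al. (2010), with the trapdoors of Micciancio and Peikert (2012) and the sampler of Lyubashevsky and Wichs (2015). We need these exact properties, so Appendix C.4 gives a full proof. What matters here is that decryption is a single inner product of small integers, which the Gaussian kernel can carry out through Lemma 1.

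We can now state our main result.

**Theorem 2.** *Suppose that Assumptions A.1 and A.2 hold, and fix $\alpha,\varepsilon,\eta\in(0,1)$. Consider any $\varepsilon$-fast two-sample or independence test of level $\alpha$, with no restriction on its sample size.*

*(i) For every $\delta_0>0$ and infinitely many $L$, its power is less than $\alpha+\eta$ against some element of $\mathcal P(L,L^{\delta_0})$.*

*(ii) Under the subexponential form of Assumption A.2, the same holds with $\mathcal P(L,(\ln L)^c)$ for some $c>0$.*

The proof is in Appendix C.5. The exact exponent comes from the worst-case Assumption A.1, while Assumption A.2 only hides the difference between $p$ and $q$. Bitansky et al. (2016) divide the work between assumptions in a similar way for time-lock puzzles.

> - If $L\asymp N^2$, matching the complete test takes time $N^{2-o(1)}$, whatever the amount of additional data.
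> - If $L\asymp N^\gamma$ with $0<\gamma<2$, matching the incomplete test takes time $N^{\gamma-o(1)}$. Its own cost is $\mathcal O(N^\gamma d)$.
> - A linear-time test needs $N^{2-o(1)}$ observations to match the complete test on $N$ observations. On the class $\mathcal P$, the design of disjoint pairs does so with $\mathcal O(N^2)$.

## References

Agrawal, S., Boneh, D., and Boyen, X. (2010). Efficient lattice (H)IBE in the standard model. *EUROCRYPT*.

Agrawal, S., Freeman, D. M., and Vaikuntanathan, V. (2011). Functional encryption for inner product predicates from learning with errors. *ASIACRYPT*.

Alman, J., Chu, T., Schild, A., and Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. *FOCS*.

Backurs, A., Indyk, P., and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

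Bitansky, N., Goldwasser, S., Jain, A., Paneth, O., Vaikuntanathan, V., and Waters, B. (2016). Time-lock puzzles from randomized encodings. *ITCS*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.

Chatalic, A., Letizia, M., Schreuder, N., and Rosasco, L. (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.

Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

Choi, I., Pandey, S., and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

Dodis, Y., Ostrovsky, R., Reyzin, L., and Smith, A. (2008). Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1).

Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). Compress then test: Powerful kernel testing in near-linear time. *AISTATS*.

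Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9(3).

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. *STOC*.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B., and Smola, A. (2008). A kernel statistical test of independence. *NeurIPS*.

Karthik C. S. and Manurangsi, P. (2020). On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. *Combinatorica*, 40.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6).

Lyubashevsky, V. and Wichs, D. (2015). Simple lattice trapdoor sampling from a broad class of distributions. *PKC*.

Micciancio, D. and Peikert, C. (2012). Trapdoors for lattices: Simpler, tighter, faster, smaller. *EUROCRYPT*.

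Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).

Schrab, A., Kim, I., Guedj, B., and Gretton, A. (2022). Efficient aggregated kernel tests using incomplete $U$-statistics. *NeurIPS*. arXiv:2206.09194.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.

Williams, R. (2018). On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*.

Zaremba, W., Gretton, A., and Blaschko, M. (2013). B-test: A non-parametric, low variance kernel two-sample test. *NeurIPS*.

## A Assumptions

### A.1 Orthogonal Vectors Hypothesis

The input consists of two lists of $n$ vectors in $\{0,1\}^{\lceil\ln^2n\rceil}$. The task is to decide whether a vector of the first list is orthogonal, over the integers, to a vector of the second. We assume that no bounded-error randomized algorithm does so in time $\mathcal O(n^{2-\varepsilon})$, for any $\varepsilon>0$. This follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

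We append $(1,0)$ to the vectors of the first list (side 0), and $(0,1)$ to those of the second (side 1). We denote the results by $x_1,\dots,x_{2n}\in\{0,1\}^\ell$. They are nonzero, and no two on the same side are orthogonal.

### A.2 Learning With Errors

Let $Q$ be the least prime above $r^{12}$. Let $\chi$ be the law $\mathcal N(0,r)$, rounded to the nearest integer and conditioned on $[-r,r]$. For polynomially bounded $m$, draw $A\in\mathbb Z_Q^{r\times m}$ and $s\in\mathbb Z_Q^r$ uniformly, and $e\sim\chi^m$.

We assume that polynomial-size circuits distinguish $(A,A^\top s+e)$ from uniform with advantage only $r^{-\omega(1)}$. This is the standard assumption with polynomial modulus (Regev, 2009). Its *subexponential form* states that, for some $c'>0$ and all large $r$, circuits of size $2^{r^{c'}}$ have advantage at most $2^{-r^{c'}}$.

## B Discussions

**Dimension and bandwidth.** Our alternatives have growing dimension, and their typical distances are much larger than the bandwidth. The theorems therefore do not conflict with the positive results cited in Section 1, and they say nothing about the median bandwidth. They show that a faster test can only be guaranteed to retain the power of the kernel test under some restriction on the problem.

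**The class of alternatives.** The class $\mathcal P$ is defined by the actual power of the kernel tests. We do not claim that our alternatives satisfy the variance-based sufficient condition of Schrab et al. (2022, Theorem 1(i)). Whether that smaller class is equally hard remains open.

**Potential future research directions.** We do not treat goodness-of-fit testing with the Kernel Stein Discrepancy. We also do not know whether dimension $\mathcal O(\log N)$ suffices, or whether Assumption A.2 can be removed from Theorem 2.

## C Proofs

In the proofs of both theorems we may assume $\varepsilon\le1/2$. It also suffices to treat two-sample tests. Indeed, an independence test yields a two-sample test with the same level and power, by drawing the labels and taking each $X$ from the corresponding sample.

The digits locating a point within its cube are fair bits, which the reductions generate on demand. All other sampling can be done with negligible total variation error at polylogarithmic overhead, and we suppress these errors.

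### C.1 Proof of Lemma 1

Take a prime $P$ between $(\ln L)^{3/\delta}$ and twice that value, and let $K=\lceil2\ln L/\ln P\rceil$. For large $L$ we have $K\le\ln L\le P$, and $K\to\infty$. Each side has $P^K\ge L^2$ tags.

Up to sign, the difference between a fixed tag and a uniform tag of the other side is a uniform monic polynomial of degree $K$. It has $K$ distinct roots with probability
$$\theta=\binom PK P^{-K}\in[K^{-K},1/K!].$$
Since $K^K\le L^{2\delta/3}\ln L\le L^\delta$ for large $L$, this proves (i).

Let $\mathbf 1_g\in\{0,1\}^{P^2}$ be the indicator of the graph of the tag $g$. Define
$$\psi=\begin{cases}\big(v\otimes v,\ \sqrt{H-\|v\|_2^4},\ 0,\ \sqrt{H+1}\,\mathbf 1_g\big)&\text{on side }0,\\[2pt] \big(-v\otimes v,\ 0,\ \sqrt{H-\|v\|_2^4},\ \sqrt{H+1}\,\mathbf 1_g\big)&\text{on side }1,\end{cases}$$
and let $\Delta=2H+2(H+1)(P-K)$. Tags on opposite sides agree at some number $K'\le K$ of points, and
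$$\|\psi-\psi'\|_2^2=2H+2\langle v,v'\rangle^2+2(H+1)(P-K').$$
This equals $\Delta$ for linked items, and is at least $\Delta+2$ otherwise. Different tags on the same side agree at no more than $K-1$ points, so in that case
$$\|\psi-\psi'\|_2^2\ge2(H+1)(P-K+1)=\Delta+2.$$

Map each item to the dyadic cube containing $\sqrt{\lceil\ln L\rceil}\,\psi$. The coordinates of this point are signed square roots of integers of size at most $(L+1)\lceil\ln L\rceil$. Hence the cube lies in $[-L,L]^d$ and is computable in the stated time. Moving within the cubes changes a squared distance by at most $d(8L\iota+4\iota^2)<\ln2$. Part (ii) follows with $k_0=\exp(-\lceil\ln L\rceil\Delta)$. ∎

### C.2 Proof of Lemma 2

Fix a balanced design with $L\le|\mathcal D|\le2L$. Each $(i,j)\in\mathcal D$ involves four pairs of items. By (a) and (b), outside an event of probability $16\zeta$, none of these pairs has equal tags, and every linked pair consists of two items drawn from $p$. We discard that event.

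Call $(i,j)$ *active* if each of the two units contains exactly one item drawn from $p$, and these two items are linked. We claim that, for absolute constants $c_1,c_2>0$,
$$h_{ij}\ge c_1k_0\ \text{ for active pairs},\qquad|h_{ij}|\le c_2k_0L^{-2}\ \text{ for the other pairs}.\tag{1}$$

For the MMD, this follows directly from Lemma 1. For the HSIC, let $\sigma_i\in\{-1,0,1\}$ be the second label of unit $i$ minus the first. Then
$$h(Y_i,Y_j;Y_i',Y_j')=2(1-e^{-1})\sigma_i\sigma_j+\mathcal O(\iota),\qquad|h(X_i,X_j;X_i',X_j')|\le8k_0.$$
This gives (1) when $\sigma_i\sigma_j=0$. Otherwise, $\sigma_i\sigma_jh(X_i,X_j;X_i',X_j')$ equals the kernel value between the two items from $p$, up to $6k_0L^{-2}$. This gives (1) again.

Let $Z$ count the active pairs whose linked items both lie in $S$. Each pair is counted with probability $\varrho'$, which is $\varrho$ for the MMD and $\varrho/4$ for the HSIC. Disjoint pairs are independent. Two pairs sharing one index are both counted with probability at most $\varrho'p(S)$. Since $\varrho\le p(S)^2$, condition (c) gives $L\varrho\ge L\varrho^2/p(S)^2\ge\zeta^{-2}$. As the design is balanced,
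$$\frac{\operatorname{var}(Z)}{(\mathbb EZ)^2}\le\frac{1+6\sqrt{|\mathcal D|}\,p(S)}{|\mathcal D|\varrho'}\le4\zeta^2+24\zeta\le28\zeta.$$
By Chebyshev's inequality, $Z\ge\zeta^{-2}/8$ with probability at least $1-112\zeta$.

The graph of active pairs then has at least $\sqrt{2Z}\ge1/(2\zeta)$ non-isolated vertices, so it contains a forest with at least $1/(4\zeta)$ edges. The products $\epsilon_i\epsilon_j$ along a forest are independent fair signs. If any active pair has $\epsilon_i\epsilon_j=-1$, then (1) gives, for large $L$,
$$\frac{|\mathcal D|}2\big(\overline U-\overline U^\epsilon\big)=\sum_{(i,j)\in\mathcal D:\ \epsilon_i\epsilon_j=-1}h_{ij}\ \ge\ c_1k_0-2c_2k_0/L>0.$$
The test therefore fails with probability at most $128\zeta+B2^{-1/(4\zeta)}$. This is at most $\beta$ for small $\zeta$. ∎

### C.3 Proof of Theorem 1

With $\zeta$ from Lemma 2, set
$$\mu=\frac{4C_0}\zeta,\qquad M=\left\lceil\frac{\mu^2}\zeta+\frac{4(2C_0+2\mu+\mu^2)}\eta\right\rceil,\qquad\delta=\frac\varepsilon{12M^2},\qquad c=\frac7\delta.$$
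Suppose that the test has power at least $\alpha+\eta$ throughout $\mathcal P(L,(\ln L)^c)$ for all large $L$. We solve Orthogonal Vectors using $L=n^2$.

**Step 1: isolating one pair.** For each $0\le i\le\log_2n+2$, keep each vector on side 0 with probability $2^{-i}$. For each such draw and each $i'$ in the same range, keep each vector on side 1 with probability $2^{-i'}$. Replace discarded vectors by the all-ones vector.

Any nonempty set of at most $n$ elements has exactly one survivor with probability at least $1/8$ at one of these rates. Apply this to the vectors on side 0 which have an orthogonal partner, and then to the partners of the survivor. If the input has an orthogonal pair, then with probability at least $1/64$ one of the $\mathcal O(\ln^2n)$ new instances has exactly one.

We will verify any pair that we report. It thus suffices to find the pair $(j,j')$ when it is unique.

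**Step 2: the null experiment.** Let $\nu$ be the law of an item with uniform index $i\le2n$, the side and payload of $x_i$, and a uniform tag. Lemma 1 applies with $H=\ell^2$, and gives $d\le(\ln L)^c$.

For each index $i$, let $\omega_i$ be an independent Poisson process of rate $C_0$ on $[0,1]$, whose arrivals carry independent uniform tags. Use the first $C_0n$ arrivals of the superposition as the first sample. Draw the second sample independently from $\nu$. Let $f$ indicate that the test rejects, with $f=0$ if there are too few arrivals, an event of probability $o(1)$.

Given that there are enough arrivals, both samples are i.i.d. from $\nu$. Writing $\mathbb E_0$ for this experiment, we have $\mathbb E_0f\le\alpha$.

**Step 3: the planted experiment.** This experiment is used only in the analysis. Draw a list of $M$ independent uniform tags on each side.

Given the first list, let $z$ be the probability that a uniform tag of side 1 matches all its entries. Lemma 1(i) gives $\mathbb Ez=\theta^M$. By Jensen's inequality, all $M^2$ cross pairs match with probability $\mathbb Ez^M\ge\theta^{M^2}\ge L^{-\varepsilon/12}$. A repeated tag has probability at most $M^2L^{-2}$. Hence the event $\mathcal G$ that the tags are distinct and all cross pairs match has probability at least $\theta^{M^2}/2$. We condition the lists on $\mathcal G$.

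Add independent Poisson processes of rate $\mu$ to $\omega_j$ and $\omega_{j'}$. Each new arrival takes the tag at a uniformly chosen position in the list of its side. Write $\mathbb E_1$ for this experiment. Given the lists and enough arrivals, the samples are i.i.d. from
$$p=(1-w)\nu+w\pi\quad\text{and}\quad q=\nu,\qquad w=\frac\mu{C_0n+\mu},$$
where $\pi$ is uniform on the set $S$ of the $2M$ listed items. We check the conditions of Lemma 2 for large $n$.

- Equal tags have probability at most $L^{-2}+w^2/(2M)\le\zeta/L$.
- Since the orthogonal pair is unique, the probability in (b) is at most $(w+1/n)\theta/(2n)=o(1/L)$.
- We have $\varrho=p(S)^2/2$, so $\sqrt L\varrho/p(S)\ge nw/2$, which tends to $2/\zeta$.

Thus $(p,q)\in\mathcal P(L,(\ln L)^c)$ for all lists in $\mathcal G$, and $\mathbb E_1f\ge\alpha+3\eta/4$ for large $n$.

**Step 4: power implies dependence under the null.** Let $\varphi=\mathbb E_0[f\mid\omega_j,\omega_{j'}]$. The two experiments differ only in the law of these two processes, so $\mathbb E_1\varphi-\mathbb E_0\varphi\ge3\eta/4$.

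Let $\mathcal E$ be the event that the two planted processes contain at most $M$ arrivals in total, and that no list position is chosen twice. By Markov's inequality, its complement has probability at most $(2C_0+2\mu+\mu^2)/M\le\eta/4$.

For every nonnegative function $F$ of $(\omega_j,\omega_{j'})$, we claim that
$$\mathbb E_1[F\,\mathbf 1_{\mathcal E}]\le\Gamma\,\mathbb E_0F,\qquad\Gamma=2\theta^{-M^2}(1+\mu)^M.\tag{2}$$
Removing the conditioning on $\mathcal G$ costs a factor of at most $2\theta^{-M^2}$. After this, given arrival times and list positions in $\mathcal E$, all tags are independent and uniform. What remains is bounded by the expectation of $F$ for processes of rate $C_0+\mu$ with uniform tags, restricted to at most $M$ arrivals. On that event their likelihood ratio with respect to rate $C_0$ is at most $(1+\mu/C_0)^M$. This proves (2).

Taking $F=|\varphi-\mathbb E_0\varphi|$ gives $\eta/2\le\Gamma\sqrt{\operatorname{var}_0(\varphi)}$. Hence
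$$\operatorname{var}_0(\varphi)\ge3\tau,\qquad\tau:=\frac{\eta^2}{12\Gamma^2},\qquad\tau^{-1}=\mathcal O(L^{\varepsilon/6}).\tag{3}$$

**Step 5: locating the pair.** The processes $\omega_i$ are independent under the null. The decomposition of Efron and Stein (1981) therefore provides weights $W_U\ge0$, for $U\subseteq\{1,\dots,2n\}$, such that
$$V(I):=\mathbb E_0\Big[\mathbb E_0\big[f\mid(\omega_i)_{i\in I}\big]^2\Big]=\sum_{U\subseteq I}W_U\le1\qquad\text{for every }I.$$
By (3), one of $W_{\{j\}}$, $W_{\{j'\}}$ and $W_{\{j,j'\}}$ is at least $\tau$. Moreover, $V(I)$ is the expected product of the outputs of two runs which share $(\omega_i)_{i\in I}$ and are otherwise independent. It can thus be estimated by simulation.

Halve the indices of each side recursively into blocks, down to singletons. A *cell* is either one block, or two blocks of the same depth on opposite sides. Its *score* is, respectively,
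$$V(I)-V(\varnothing)\qquad\text{or}\qquad V(I\cup I')-V(I)-V(I')+V(\varnothing).$$
This is the total weight of the sets $U$ which lie in the cell and meet each of its blocks. Different cells of one depth count disjoint families of sets, so their scores sum to at most 1. Halving its blocks gives a cell at most four children, none of which has a larger score.

Start from the three cells of depth zero. Estimate each score to accuracy $\tau/4$, retain the cells with estimate at least $3\tau/4$, and continue with their children. By Hoeffding's inequality, $\mathcal O(\tau^{-2}\ln n)$ runs per cell make all estimates accurate with probability $1-o(1)$. At most $2/\tau$ cells are then retained at each depth, and we abort if there are more.

Every cell of score at least $\tau$ is retained. At the last depth we therefore have at most $4/\tau$ indices, including $j$ or $j'$. Comparing each with all $2n$ vectors finds the orthogonal pair.

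The search uses $\mathcal O(\tau^{-3}\ln^2n)$ runs, each costing $L^{1-\varepsilon}(\ln n)^{\mathcal O(1)}$. The total time is $n^{2-\varepsilon}(\ln n)^{\mathcal O(1)}$. A constant number of repetitions gives a bounded-error algorithm, contradicting Assumption A.1. ∎

### C.4 Proof of Lemma 3

Set
$$m=2r\lceil\log_2Q\rceil,\qquad m'=(\ell+1)m+1,\qquad W=8\ell m^2,\qquad E=3\ell m^2rW.$$
For large $r$ we have $m\le r^2$ and $2E\le48r^{11}<\lfloor Q/2\rfloor$. Let $\mathrm{bits}(v)\in\{0,1\}^m$ be the binary expansion of $v\in\mathbb Z_Q^r$, padded with zeros. Let $G\in\mathbb Z_Q^{r\times m}$ be a matrix with $G\,\mathrm{bits}(v)=v$ for all $v$. Matrix identities below are modulo $Q$.

We use the leftover hash lemma in the following form (Dodis et al., 2008). Let $A\in\mathbb Z_Q^{r'\times m}$ and $\rho\in\{0,1\}^m$ be independent and uniform, and let $\xi$ be a function of $\rho$ taking at most $z$ values. Replacing $A\rho$ by an independent uniform vector changes the law of $(A,A\rho,\xi)$ by at most $\frac12\sqrt{zQ^{r'}2^{-m}}$ in total variation. For $(r',z)=(r,Q)$ or $(r+1,1)$, this is at most $2^{-r}$.

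**The ideal set-up.** Draw $A,A_1,\dots,A_\ell\in\mathbb Z_Q^{r\times m}$ and $u\in\mathbb Z_Q^r$ uniformly. For each $j$, independently draw $(z,z')$ uniformly among the integer points of $[-W,W]^{2m}$ satisfying
$$Az+\sum_{i=1}^\ell x_{j,i}A_iz'=u,\tag{4}$$
aborting if there are none. The key is $\kappa_j=(z,x_{j,1}z',\dots,x_{j,\ell}z',-1)$.

The sampler $\mathrm{Enc}(j,b)$ draws uniform $s\in\mathbb Z_Q^r$ and $R_1,\dots,R_\ell\in\{0,1\}^{m\times m}$, and $(e,e_0)\sim\chi^{m+1}$. It returns
$$c=\Big(A^\top s+e,\ \ \big((A_i+x_{j,i}G)^\top s+R_i^\top e\big)_{i\le\ell},\ \ u^\top s+e_0+b\lfloor Q/2\rfloor\Big)\bmod Q.$$

**Proof of (i).** If $(z,z')$ defines $\kappa_{j'}$, then (4) gives
$$\langle c,\kappa_{j'}\rangle\equiv\langle x_j,x_{j'}\rangle\,s^\top Gz'-b\lfloor Q/2\rfloor+\Big(e^\top z+\sum_ix_{j',i}\,e^\top R_iz'-e_0\Big)\pmod Q.$$
The bracket has magnitude at most $mrW+\ell m^2rW+r\le E$. Let $\mathcal J$ consist of the integers of magnitude at most $m'QW$ which are congruent to an element of $[-E,E]$. Since $|\langle c,\kappa_{j'}\rangle|\le m'QW$ and $2E<\lfloor Q/2\rfloor$, property (i) holds for all matrices and all keys satisfying (4).

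**The efficient set-up.** Let $x^*\in\{0,1\}^\ell$ have nonzero inner product with every $x_j$. Draw $A$, $u$ and $R_i^*\in\{0,1\}^{m\times m}$ uniformly, and set $A_i=AR_i^*-x_i^*G$. For a given $j$, define
$$F=\Big[A\ \Big|\ \sum_ix_{j,i}A_i\Big],\qquad\Psi=\begin{bmatrix}\sum_ix_{j,i}R_i^*\\-I\end{bmatrix},\qquad\lambda=\langle x^*,x_j\rangle\in\{1,\dots,\ell\}.$$
Then $F\Psi=\lambda G$, and $\|\Psi\,\mathrm{bits}(v)\|_\infty\le\ell m$ for every $v$.

Draw a uniform integer point $y$ of $[-W-\ell m,W+\ell m]^{2m}$, and let $v=\lambda^{-1}(u-Fy)$. The point $y+\Psi\,\mathrm{bits}(v)$ solves (4). Accept it if it lies in $[-W,W]^{2m}$. This occurs whenever $\|y\|_\infty\le W-\ell m$, and so has probability at least $1-4\ell m^2/W=1/2$.

Each solution $\bar z\in[-W,W]^{2m}$ arises from exactly $Q^r$ values of $y$, namely $\bar z-\Psi\,\mathrm{bits}(v)$ for $v\in\mathbb Z_Q^r$. These values are distinct because $F$ maps them to $u-\lambda v$. An accepted point is therefore exactly uniform among the solutions, whatever the matrices $R_i^*$. We abort after $r$ failed trials for any key.

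The set-up of the lemma is this procedure with $x^*$ the all-ones vector. By the leftover hash lemma applied to the $\ell m$ columns of the $R_i^*$, it is within total variation $nr^{\mathcal O(1)}2^{-r}$ of the ideal set-up.

**Proof of (ii).** In hybrid $t$, we use the ideal set-up and replace the first $t$ outputs of $\mathrm{Enc}$ by uniform vectors. For some $t$, the circuit distinguishes hybrids $t-1$ and $t$ with advantage at least $\gamma/T-nr^{\mathcal O(1)}2^{-r}$. Let $(j,b)$ be the arguments of call $t$.

Given a challenge $([A\mid u],(y,y_0))$ from Assumption A.2, run the efficient set-up with this $A$ and $u$ and with $x^*=x_j$. This is allowed because no vector is orthogonal to $x_j$. Answer earlier calls uniformly and later calls with $\mathrm{Enc}$. Answer call $t$ with
$$\Big(y,\ \big((R_i^*)^\top y\big)_{i\le\ell},\ y_0+b\lfloor Q/2\rfloor\Big)\bmod Q.$$

Suppose first that $(y,y_0)=(A^\top s+e,u^\top s+e_0)$. Then
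$$(R_i^*)^\top y=(A_i+x_{j,i}G)^\top s+(R_i^*)^\top e.$$
Condition on $(u,s,e,e_0)$, and apply the leftover hash lemma to each column $\rho$ of each $R_i^*$, with $\xi=e^\top\rho\bmod Q$. This makes the $A_i$ uniform and independent of $A$ and of the vectors $(R_i^*)^\top e$. The conditional law of the keys depends only on $(A,u,A_1,\dots,A_\ell)$, so we obtain hybrid $t-1$.

Suppose instead that $(y,y_0)$ is uniform. Apply the lemma to $A$ with the row $y^\top$ appended. This makes the $A_i$ and the $(R_i^*)^\top y$ jointly uniform and independent of $(A,y)$, so we obtain hybrid $t$.

In each case the total variation error, including aborts, is at most $nr^{\mathcal O(1)}2^{-r}$. ∎

### C.5 Proof of Theorem 2

**Proof of (i).** Suppose that the test has power at least $\alpha+\eta$ throughout $\mathcal P(L,L^{\delta_0})$ for all large $L$. Take an instance $x_1,\dots,x_{2n}$ of Orthogonal Vectors. For a small $\delta>0$ chosen below, run the set-up of Lemma 3 with $r=\lceil n^\delta\rceil$, and let
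$$L=\big\lceil n^{1+4\delta}|\mathcal J|^2\big\rceil^2=n^{2+\mathcal O(\delta)}.$$

**The two distributions.** Let $J=r^{\mathcal O(1)}$ be an integer bounding $\ell$, the magnitudes of the elements of $\mathcal J$, and all $|\langle c,\kappa_j\rangle|$ with $c\in\{0,\dots,Q-1\}^{m'}$. Let $\Lambda=2J+1$.

To draw an item with label $b$, draw a uniform index $j\le2n$, a uniform tag of the side of $x_j$, a vector $c$ from $\mathrm{Enc}(j,b)$, and a uniform $t\in\mathcal J$. The payload is
$$\big(x_j,\ \Lambda c,\ -\Lambda t,\ \Lambda^2\kappa_j,\ -\Lambda^2\big)\ \text{ on side }0,\qquad\big(x_j,\ \kappa_j,\ 1,\ c,\ t\big)\ \text{ on side }1.$$
Let $p$ and $q$ be the laws for $b=0$ and $b=1$. Payloads have length and entries bounded by $r^{\mathcal O(1)}$. For small $\delta$ we therefore have $L\le n^3$, and Lemma 1 applies with $d=n^{\mathcal O(\delta)}\le L^{\delta_0}$.

For items $(j,c,t)$ on side 0 and $(j',c',t')$ on side 1, the inner product of the payloads is
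$$\langle x_j,x_{j'}\rangle+\Lambda\big(\langle c,\kappa_{j'}\rangle-t\big)+\Lambda^2\big(\langle c',\kappa_j\rangle-t'\big).$$
The three coefficients are integers of magnitude less than $\Lambda$. The payloads are thus orthogonal if and only if
$$\langle x_j,x_{j'}\rangle=0,\qquad\langle c,\kappa_{j'}\rangle=t,\qquad\langle c',\kappa_j\rangle=t'.\tag{5}$$
The reduction runs the test on samples from $p$ and $q$.

**If there is an orthogonal pair.** Let $(j,j')$ be one, and fix any outcome of the set-up which does not abort. We check the conditions of Lemma 2.

- Equal tags have probability at most $L^{-2}$.
- By Lemma 3(i), the equations in (5) cannot all hold if either label is 1. The probability in (b) is therefore zero.
- Let $S$ be the set of items with index $j$ or $j'$, so that $p(S)=1/n$. For two such items on opposite sides with label 0, both $\langle c,\kappa_{j'}\rangle$ and $\langle c',\kappa_j\rangle$ lie in $\mathcal J$. Then (5) holds with probability $|\mathcal J|^{-2}$, independently of the tags.

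Using $\theta\ge L^{-\delta}\ge n^{-3\delta}$, the last point gives
$$\varrho=\frac\theta{2n^2|\mathcal J|^2},\qquad\frac{\sqrt L\,\varrho}{p(S)}\ge\frac{n^{4\delta}\theta}2\ge\frac{n^\delta}2.$$
Hence $(p,q)\in\mathcal P(L,L^{\delta_0})$ for large $n$. Allowing for aborts, the test rejects with probability at least $\alpha+\eta-o(1)$.

**If there is no orthogonal pair.** The test requests at most $T=\mathcal O(L^{1-\varepsilon}d^a)$ observations from each sample, so we can generate them in advance. Suppose that every $c$ is replaced by an independent uniform vector. Given the keys, the two samples then come from the same density, and the test rejects with probability at most $\alpha$.

We claim that, without this replacement, it rejects with probability at most $\alpha+\eta/4$ for all large $n$ and all such instances. Otherwise, take a violating instance for each of infinitely many values of $r$. Fix the indices of the $2T$ observations by averaging. Building the items and running the test is then a circuit of size $n^{\mathcal O(1)}$ with advantage at least $\eta/4$ in Lemma 3(ii). Since $n\le r^{1/\delta}$, this yields circuits of size polynomial in $r$ with inverse polynomial advantage, contradicting Assumption A.2.

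**Running time.** Repeating the whole experiment $\mathcal O(\eta^{-2})$ times, and comparing the rejection frequency with $\alpha+\eta/2$, decides the instance with bounded error. The set-up, the sampling and the test take total time
$$n^{1+\mathcal O(\delta)}+n^{2-2\varepsilon+\mathcal O(\delta)},$$
where the constants in the exponents depend only on $a$. For small $\delta$ this is $\mathcal O(n^{2-\varepsilon})$, contradicting Assumption A.1.

**Proof of (ii).** Use the same reduction with $r=\lceil(\ln n)^{3+2/c'}\rceil$. Then $r\ge\ell$, and $d\le(\ln L)^c$ for a constant $c$. The quantities $2^r$ and $2^{r^{c'}}$ exceed every power of $n$. The errors in Lemma 3 thus remain negligible, and a circuit of size $n^{\mathcal O(1)}$ with advantage $n^{-\mathcal O(1)}$ contradicts the subexponential form of Assumption A.2. The other steps are unchanged. ∎
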